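# Online Performative Decision Making with Finite Batches: Stable Schedules and a Sampling Dichotomy

Claude

*Autonomous unpublished manuscript*

A decision maker who steers a population usually sees it only through samples. Chen and Hanasusanto (2026) showed that recoverable latent dynamics admit sublinear regret against the full-information dynamic optimum, provided that the number of samples per period grows with the horizon. We determine, instance by instance, whether this growth is needed. Call a periodic action schedule stable if, when repeated without feedback, it attracts nearby population states to a cycle. For smooth, nondegenerate recoverable dynamics and generic rewards, we prove that sublinear regret with a fixed batch size is possible if and only if stable schedules approach the optimal long-run reward. When they do, any total sample budget that tends to infinity is enough, however slowly it grows, and the algorithm needs neither a model nor state observations. When they do not, every fixed batch size gives linear regret, even if the model is known and samples are allocated adaptively across periods. The converse combines a volume estimate from smooth dynamics with a construction that turns subexponentially sensitive plans into stable schedules. It requires neither hyperbolicity nor invertibility. Every recoverable population with transitions affine in the state falls in the first case. For a logit model of social interactions, we locate the boundary exactly and show that beyond it the regret per period is of order $n^{-1/2}$ at batch size $n$.

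*Key words*: performative decision making; online learning; latent states; regret; sample complexity; open-loop stability

## 1. Introduction

Subsidies, tolls, and outreach programs change the populations at which they are aimed. The agency that sets them rarely sees the population itself. It sees a survey or a sample of records, whose size is fixed by a budget and does not grow with the planning horizon. It is natural to ask whether such an agency can eventually do as well as a fully informed planner.

Performative prediction (Perdomo et al. 2020) and its stateful extension (Brown et al. 2022) study this feedback mainly through equilibria. Chen and Hanasusanto (2026) introduced a more demanding benchmark. In their model, a statistic of the population evolves deterministically, $x_{t+1}=T(x_t,a_t)$, and is seen through batches of $n$ samples. Regret over $H$ periods is measured against the best action sequence chosen with full information. They identify a *recoverability* condition that excludes irreversible mistakes. For linear-in-feature models, they prove a regret bound of order $\sqrt H+H/\sqrt n$, up to logarithmic factors.

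This bound is linear in $H$ for every fixed $n$. Their lower bound of order $H/\sqrt n$ redraws the population independently in each period, and they point out that it does not cover the controlled model. There, samples from different periods can be pooled, and actions can be used to reduce uncertainty about the state.

A worst-case bound would not tell a particular decision maker whether its batches are large enough. Local instability of the optimum does not settle the matter either. Section 6 gives two instances with the same unstable optimal steady state and the same dynamics around it. One needs almost no samples, while the other defeats every fixed batch size. We therefore ask: on exactly which recoverable instances is sublinear regret possible with finite batches?

The answer compares two numbers. The first is the optimal long-run reward per period, $g^\star$. The second, $g_{\rm st}$, is the best reward per period of a *stable schedule*, a periodic action sequence with a locally attracting population cycle.

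**Informal main result.** For smooth, nondegenerate recoverable dynamics and a generic reward, let $S_H$ be the total number of samples available over $H$ periods. Then

$$
\begin{aligned}
g_{\rm st}=g^\star&\ \Longrightarrow\ \text{sublinear regret is attainable whenever } S_H\to\infty, \text{ with no model};\\
g_{\rm st}<g^\star&\ \Longrightarrow\ \text{sublinear regret requires } S_H/H\to\infty, \text{ even with the true model}.
\end{aligned}
$$

In particular, either one sample per period suffices or no fixed batch does. The dynamic benchmark is attainable with finite batches precisely when it coincides with a periodic version of the equilibrium benchmark.

The main difficulty is the converse. If near-optimal play keeps the population close to a predictable path, the samples look almost the same whatever the initial state was. Feedback is then of little use, and some fixed action sequence must succeed on a set of initial states that is not exponentially small. This set could be very irregular. Using smoothness, we find a ball that is not exponentially small on which the whole sequence is insensitive to the initial state. Using recoverability, we then close the sequence into a stable schedule at negligible cost.

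Our contributions are the following.

- We give a model-free algorithm that earns $g_{\rm st}-\delta$ per period from a number of reward samples independent of $H$ (Theorem 1).
- We prove, for every reward, that a fixed-batch algorithm has exponentially small probability of beating $g_{\rm st}$ by a fixed margin while staying near any given path (Theorem 2).
- We show that for generic rewards, near-optimal paths have zero entropy (Proposition 1). This yields the dichotomy (Theorem 3). It also gives a characterization, without genericity, of the transition laws for which finite batches suffice under all rewards (Corollary 1).
- We derive explicit tests for the two cases and the order of the loss in the second (Propositions 2–4).

The positive result gives no rate, and its instance-dependent constants may be very large. As in the model of Chen and Hanasusanto (2026), transitions are deterministic throughout.

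### 1.1. Related Work

**Performative prediction and online control.** Brown et al. (2022) and Izzo et al. (2022) study populations that settle down under a fixed decision. Farina and Perdomo (2026) derive performative stability from no-regret learning. Our notion of stability concerns the population dynamics and is distinct from stability under retraining. Regret bounds for nonlinear control with observed states appear in Kakade et al. (2020), Boffi et al. (2021), and Sukhija et al. (2024). The closest work is Chen and Hanasusanto (2026), from which we take the model, the benchmark, recoverability, and the Lipschitz regularity of values.

**Control with limited information.** Touchette and Lloyd (2004) bound the entropy advantage of feedback over open-loop control by the information gathered. Our change-of-measure step follows the same principle. Data-rate theory relates the bit rate needed for invariance to instability (Nair et al. 2004, Colonius and Kawan 2009, Da Silva and Kawan 2016). Most closely, Kawan (2020) uses escape rates to bound this bit rate on uniformly hyperbolic sets of invertible systems, and connects a zero rate with attractors. Li et al. (2026) treat linear systems with nonlinear sensors. Maynard-Zhang et al. (2026) find thresholds for the advantage of feedback under action-dependent observations. Our problem differs from the data-rate problem in two ways. There is no encoder, so samples become less informative as control improves. Also, the objective is average reward, so rare large excursions are allowed, and they can change the answer.

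**Smooth dynamics and ergodic optimization.** Our volume estimate adapts the polynomial-approximation method of Yomdin (1987). Burguet (2020) uses that method to show that positive Lyapunov exponents at Lebesgue-typical points of a $C^\infty$ map force positive entropy. Our genericity proof adapts the perturbation idea of Morris (2008); see also Contreras (2016). Stabilization without feedback is the subject of vibrational control (Meerkov 1980), and the exchange of expanding and contracting directions in Example 2 is familiar from Bochi (2002).

**Learning without resets.** Our algorithm uses a falling aspiration level in the spirit of Simon (1955). Testing long plans on a single trajectory also underlies Even-Dar et al. (2005) and de Farias and Megiddo (2006).

### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 states the model. Section 3 shows how to learn the stable benchmark, and Section 4 gives the lower bound. Section 5 combines them. Section 6 gives tests and examples, and Section 7 concludes. Proofs not given in the text are in the appendices.

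**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced operator norms, and $\operatorname{spr}$ denotes spectral radius. The set $\mathbb B(x,\rho)$ is the closed ball of radius $\rho$ around $x$, intersected with the state space. Cubes are closed and axis-parallel, and $|Q|$ is the side length of $Q$.

## 2. Model and Online Decision Problem

### 2.1. Latent Dynamics and Recovery

The latent state $x_t=\mathbb E_{Z\sim d_t}[\psi(Z)]$ is a statistic of the population distribution $d_t$ and lies in a compact set $\mathcal X\subset\mathbb R^m$. Actions lie in a compact subset $\mathcal A$ of a Euclidean space. The transition $T:\mathcal X\times\mathcal A\to\mathcal X$ and the mean reward $r:\mathcal X\times\mathcal A\to\mathbb R$ are Lipschitz, and $\ell\ge2$ bounds both Lipschitz constants. Positive affine rescaling of $r$ does not affect the dichotomy, so we take $0\le r\le1$ except when discussing generic rewards and examples.

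A *plan* $w$ is a finite action sequence, of length $|w|$. Started at $x$, it ends at $T_w(x)$ and earns total reward $J_w(x)$. Plans are concatenated in the order in which they are played. The states with arbitrarily long histories form the set

$$
\mathcal X_\infty:=\bigcap_{k\ge1}\{T_w(x):x\in\mathcal X,\ |w|=k\}.
$$

**Assumption 1 (Recoverability).** *There are $\alpha\in(0,1)$, $L_r\ge0$, and a matching rule $a'=a'(x,y,a)\in\mathcal A$ such that, for all $x,y\in\mathcal X$ and $a\in\mathcal A$,*

$$
|r(x,a)-r(y,a')|\le L_r\|x-y\|,\qquad \|T(x,a)-T(y,a')\|\le\alpha\|x-y\|.
$$

This is Assumption 6 of Chen and Hanasusanto (2026). We do not need their linear-in-feature structure. Our algorithm does not use it, and our lower bound holds when the model is known.

### 2.2. Observations

In period $t$, the decision maker may draw state samples before choosing $a_t$ and reward samples afterward. Given the past, each sample has a law $P(\cdot\mid x_t,q)$, where $q$ records its type and, for a reward sample, the action.

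**Assumption 2 (Sampling).** *A state sample $Z$ has $\mathbb E\psi(Z)=x_t$ and $\|\psi(Z)\|\le B_\psi$. A reward sample contains a $\sigma$-sub-Gaussian observation with mean $r(x_t,a_t)$. There is a nondecreasing function $\omega$ with $\omega(s)\to0$ as $s\downarrow0$ such that*

$$
\chi^2\big(P(\cdot\mid x,q)\,\big\|\,P(\cdot\mid y,q)\big)\le\omega(\|x-y\|)\qquad\text{for all }x,y,q.
$$

The last condition says that one sample cannot distinguish nearby states. It is used only for lower bounds. It holds with $\omega(s)=O(s^2)$ near zero for Gaussian observations of fixed variance and Lipschitz mean. The same is true of finite outcome spaces whose probabilities are Lipschitz and bounded away from zero.

An algorithm has *budget* $S$ if it never draws more than $S$ samples in total. It may randomize and choose sampling times adaptively. State and reward batches of size $n$ correspond to budget $2nH$.

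### 2.3. Benchmark and Regret

Define

$$
\mathrm{Reg}(H):=\max_{|w|=H}J_w(x_1)-\sum_{t=1}^Hr(x_t,a_t),\qquad
\mathcal R_H(S):=\inf\ \sup_{x_1\in\mathcal X}\frac{\mathbb E\,\mathrm{Reg}(H)}H .
$$

The infimum is over algorithms with budget $S$ that know $T$, $r$, and $P$, but not $x_1$. Lower bounds on $\mathcal R_H$ therefore apply to all learning algorithms. Put $L_{\rm lat}:=L_r/(1-\alpha)$ and $B_{\rm lat}:=L_{\rm lat}\operatorname{diam}(\mathcal X)$.

**Lemma 1 (Consequences of recovery).** *Suppose Assumption 1 holds.*

*(a) There are a number $g^\star$ and an $L_{\rm lat}$-Lipschitz function $v$ such that $g^\star+v(x)=\max_a\{r(x,a)+v(T(x,a))\}$. Hence*

$$
J_w(x)\le|w|g^\star+v(x)-v(T_w(x)),\tag{1}
$$

*with equality for greedy plans, which attain the maximum in every period. In particular, $|\max_{|w|=H}J_w(x)-Hg^\star|\le B_{\rm lat}$.*

*(b) For $\xi\in\mathcal X_\infty$, $y\in\mathcal X$, and $k\ge1$, some plan of length $k$ takes $y$ to within $\alpha^k\operatorname{diam}(\mathcal X)$ of $\xi$.*

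*(c) Under Assumption 2, there is $C$ such that $\mathcal R_H(nH)\le C/\sqrt n+2B_{\rm lat}/H$ for all integers $n,H\ge1$.*

## 3. Learning Stable Schedules

**Definition 1 (Stable schedule).** A *schedule* is a pair $(x,w)$ with $|w|\ge1$ and $T_w(x)=x$. Its *gain* is $J_w(x)/|w|$. It is *stable* if $T_w$ is $\frac12$-Lipschitz on $\mathbb B(x,\rho)$ for some $\rho>0$. The supremum of the gains of stable schedules is $g_{\rm st}$.

The constant $\frac12$ is immaterial, because $w$ can be repeated. For continuously differentiable dynamics, every schedule with $\operatorname{spr}(DT_w(x))<1$ becomes stable after repetition. The base point of any schedule lies in $\mathcal X_\infty$, and (1) gives $g_{\rm st}\le g^\star$.

The algorithm tries random periodic sequences and keeps each one for as long as it meets an aspiration level. Fix a countable dense set $\mathcal A_0\subset\mathcal A$. Let $\mu$ give positive probability to every pair of nonempty plans with actions in $\mathcal A_0$.

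**Algorithm 1** Aspiration Search

**Require:** Horizon $H$ and a positive integer $M$ with $M^2\le H$.

1. Form $M$ consecutive blocks, each with $M$ segments of $\lfloor H/M^2\rfloor$ periods. Act arbitrarily in the periods left at the end.
2. Set $\tau=1$. Draw $(u,w)\sim\mu$ and start the sequence $uww\cdots$.
3. In each block, continue the current sequence and draw one reward sample at a uniformly random period of each segment. Let $\hat g$ be the average of these $M$ samples.
4. If $\hat g<\tau$, the block *fails*. Lower $\tau$ by $M^{-1/2}$, draw a new pair from $\mu$, and start its sequence in the next block.

The budget is $M^2$, and no period uses more than one sample.

**Theorem 1 (The stable benchmark is learnable).** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$ there is $M_0$ such that, for all $M\ge M_0$, $H\ge M^2$, and $x_1\in\mathcal X$, Algorithm 1 satisfies*

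$$
\mathbb E\,\mathrm{Reg}(H)\le H(g^\star-g_{\rm st}+\delta)+M^2+B_{\rm lat}.
$$

Recoverability ensures that every new draw has a fixed positive chance of entering a good attracting cycle, whatever earlier draws have done to the population.

## 4. Lower Bounds

The converse needs three regularity conditions.

**Assumption 3 (Smoothness and nondegeneracy).**

*(a) The set $\mathcal X$ is the closure of its interior. The map $T$ extends to $O\times\mathcal A$ for an open set $O\supset\mathcal X$, with $x$-derivatives of all orders that are jointly continuous in $(x,a)$.*

*(b) The set $\mathcal X_\infty$ contains a cube $Q_0$ of positive side length.*

*(c) At least one stable schedule exists.*

Condition (b) says that the long-run states are not confined to a set with empty interior. Condition (c) holds if some constant policy has an exponentially stable equilibrium, however poor its reward. The action set may be finite, and the maps $T(\cdot,a)$ need not be invertible.

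### 4.1. From Insensitive Plans to Stable Schedules

The first lemma shows that sensitivity of size $e^b$ can be removed at a cost of order $b+\log H$.

**Lemma 2 (Stabilization).** *Under Assumptions 1 and 3(c), there is $C_0$ with the following property. Let $\xi\in\mathcal X_\infty$, $|w|=H\ge1$, and $b\ge1$. If $T_{w'}$ is $e^b$-Lipschitz on $\mathbb B(\xi,e^{-b})$ for every prefix $w'$ of $w$, then*

$$
J_w(\xi)\le Hg_{\rm st}+C_0(b+\log H).
$$

For $z=(z_1,\dots,z_H)\in\mathcal X^H$, a trajectory *$\epsilon$-follows* $z$ if $\|x_t-z_t\|\le\epsilon$ for all $t\le H$. The second lemma shows that, outside an exponentially small set of initial states, following a given path forces insensitivity.

**Lemma 3 (Volume estimate).** *Under Assumption 3(a)–(b), for every $\zeta\in(0,1)$ there are $\epsilon_0,h,H_0>0$ with the following property. For every $H\ge H_0$, plan $w$ of length $H$, and $z\in\mathcal X^H$, there is an exceptional set of volume at most $e^{-hH}\operatorname{vol}(Q_0)$. Every other $\xi\in Q_0$ whose trajectory under $w$ $\epsilon_0$-follows $z$ lies in a cube $Q\subset Q_0$ such that*

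$$
|Q|\ge e^{-\zeta H},\qquad T_{w'}\text{ is }\frac{\zeta}{\operatorname{diam}(Q)}\text{-Lipschitz on }Q\text{ for every prefix }w'\text{ of }w.\tag{2}
$$

Prefixes include the empty plan and $w$ itself.

### 4.2. No Predictable Path Beats the Stable Benchmark

**Theorem 2 (Converse for every reward).** *Suppose Assumptions 1–3 hold, and let $x_1$ be uniform on $Q_0$. For every $\Delta>0$ there are $\epsilon_0,h,H_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$, $H\ge H_0$, and $z\in\mathcal X^H$, every algorithm with budget $S$ satisfies*

$$
\Pr\Big(\text{the trajectory }\epsilon\text{-follows }z\ \text{ and }\ \sum_{t=1}^Hr(x_t,a_t)\ge H(g_{\rm st}+\Delta)\Big)\le\exp\Big(\frac{S\omega(\epsilon)-hH}2\Big).
$$

The exponent $h$ depends on neither $S$ nor $\epsilon$. When $S=nH$, a small enough $\epsilon$ makes the bound at most $e^{-hH/4}$, however large $n$ is. An algorithm with finite batches can therefore beat stable schedules only by spreading the population over exponentially many distinguishable paths.

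## 5. The Sampling Dichotomy

### 5.1. Generic Rewards

Let $N_H(\epsilon,\delta)$ be the least number of paths in $\mathcal X^H$ such that every trajectory with total reward at least $H(g^\star-\delta)$ $\epsilon$-follows one of them.

**Definition 2 (Zero-entropy optimum).** The optimum has *zero entropy* if, for every $\epsilon>0$,

$$
\lim_{\delta\downarrow0}\ \limsup_{H\to\infty}\ \frac1H\log N_H(\epsilon,\delta)=0.
$$

Proposition 3 verifies this for the usual turnpike instances. It also holds generically. Fix $T$ and a matching rule satisfying the transition inequality in Assumption 1. For a reward $r$, let $[r]$ be the least constant $L_r$ satisfying the reward inequality. The *compatible rewards* form the Banach space

$$
\mathfrak R:=\{r:\ \|r\|_\infty+\operatorname{Lip}(r)+[r]<\infty\}.
$$

If $\|a'-a\|\le C\|x-y\|$, as in the examples of Chen and Hanasusanto (2026), this is the space of all Lipschitz rewards.

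**Proposition 1 (Zero entropy is generic).** *The rewards whose optimum has zero entropy form a countable intersection of open dense subsets of $\mathfrak R$. In particular, they are dense.*

### 5.2. Main Result

**Theorem 3 (Sampling dichotomy).** *Suppose Assumptions 1–3 hold and the optimum has zero entropy.*

*(A) If $g_{\rm st}=g^\star$, then for every sequence $S_H\to\infty$, Algorithm 1 can be run with budget at most $S_H$ so that $\sup_{x_1}\mathbb E\,\mathrm{Reg}(H)=o(H)$.*

*(B) If $g_{\rm st}<g^\star$, then $\mathcal R_H(S_H)\to0$ if and only if $S_H/H\to\infty$. Moreover, there are $c>0$ and, for each $n$, a number $\delta_n>0$ such that for all large $H$, every algorithm with budget $nH$ satisfies*

$$
\Pr\big(\mathrm{Reg}(H)\ge\delta_nH\big)\ge1-e^{-cH}
$$

*when $x_1$ is uniform on $Q_0$.*

*Proof.* For (A), apply Theorem 1 with $M=\lfloor\min\{S_H^{1/2},H^{1/3}\}\rfloor$.

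For (B), apply Theorem 2 with $\Delta=(g^\star-g_{\rm st})/2$. Given $n$, choose $\epsilon\le\epsilon_0$ and then $\delta\le\Delta$ so that

$$
n\omega(\epsilon)\le h/2,\qquad N_H(\epsilon,\delta)\le e^{hH/8}\quad\text{for all large }H.\tag{3}
$$

Since $g^\star-\delta\ge g_{\rm st}+\Delta$, a union bound over the covering paths shows that total reward reaches $H(g^\star-\delta)$ with probability at most $e^{hH/8}e^{-hH/4}$. Otherwise, Lemma 1(a) gives $\mathrm{Reg}(H)\ge\delta H-B_{\rm lat}$. Take $c=h/8$ and $\delta_n=\delta/2$.

Regret is nonnegative, so $\mathcal R_H(S_H)$ stays bounded away from zero along any subsequence on which $S_H/H$ is bounded. If $S_H/H\to\infty$, Lemma 1(c) gives $\mathcal R_H(S_H)\to0$. □

**Corollary 1 (Characterization of transition laws).** *Fix $T$ and a matching rule as in Section 5.1, and suppose Assumption 3 holds. Let state samples satisfy Assumption 2, and let rewards be observed in Gaussian noise of fixed positive variance. Every $r\in\mathfrak R$ admits sublinear regret at some fixed batch size if and only if $g_{\rm st}=g^\star$ for every $r\in\mathfrak R$.*

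*Proof.* Sufficiency is Theorem 1. Both $g_{\rm st}$ and $g^\star$ are 1-Lipschitz functions of $r$ in the supremum norm, so the set of rewards with $g_{\rm st}<g^\star$ is open. If it is nonempty, Proposition 1 supplies a member to which Theorem 3(B) applies. □

**Remark 1 (The entropy condition cannot be dropped from Theorem 3).** Let $\mathcal X=\{x\in\mathbb C:1\le|x|\le2\}$. An action $(u,j)\in\mathcal X\times\{0,1\}$ earns $-j$ and leads to $u\exp(\mathrm i f_j(\arg x))$, where $f_0(\theta)=2\theta$ and $f_1(\theta)=\theta-\frac12\sin\theta$. Rotating $u$ matches next states exactly, and Assumptions 1 and 3 hold. Since $f_0'=2$ and $f_1'\ge\frac12$, a stable schedule uses $j=1$ in at least half of its periods. Thus $g_{\rm st}\le-\frac12<0=g^\star$. Yet always choosing $j=0$ has zero regret without any samples.

## 6. Tests and Examples

### 6.1. Populations Without Interaction

Suppose individuals move independently among finitely many types, with probabilities that depend on the action. The vector of type shares, with one coordinate dropped, then evolves by an affine map. The next result shows that such recoverable populations never need growing batches, even when individual actions are not contractive.

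**Proposition 2 (Affine transitions).** *Suppose Assumption 1 holds, $\mathcal X$ has an interior point, and $T(\cdot,a)$ is affine for every $a$. Then $g_{\rm st}=g^\star$.*

### 6.2. Optimal Steady States

A pair $(x^\star,a^\star)$ with $T(x^\star,a^\star)=x^\star$ is a *turnpike of order* $\gamma\ge1$ if, for some bounded $f$, some $\kappa>0$, and all $(x,a)$,

$$
r(x,a)+f(T(x,a))-f(x)\le r(x^\star,a^\star)-\kappa\|(x,a)-(x^\star,a^\star)\|^\gamma.\tag{4}
$$

This is the strict dissipativity condition of turnpike theory (Grüne 2021). It implies $g^\star=r(x^\star,a^\star)$.

**Proposition 3 (Size of the loss).** *Suppose Assumptions 1–3 hold and there is a turnpike of order $\gamma$. Then the optimum has zero entropy. If also $g_{\rm st}<g^\star$ and $\omega(s)=O(s^2)$ near zero, there are $c,C>0$ such that, for all integers $n\ge1$,*

$$
cn^{-\gamma/2}\le\liminf_{H\to\infty}\mathcal R_H(nH)\le\limsup_{H\to\infty}\mathcal R_H(nH)\le Cn^{-1/2}.
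$$

For $\gamma=1$, the term $H/\sqrt n$ of Chen and Hanasusanto (2026) is therefore unavoidable on every such instance.

**Proposition 4 (Jacobian tests).** *Suppose Assumptions 1 and 3 hold and $(x^\star,a^\star)$ is a turnpike. Let $A^\star=D_xT(x^\star,a^\star)$.*

*(a) Every schedule with $\operatorname{spr}(DT_w(x))\le1$ has gain at most $g_{\rm st}$. In particular, $\operatorname{spr}(A^\star)\le1$ implies $g_{\rm st}=g^\star$.*

*(b) If all matrices $D_xT(x,a)$ are invertible and $|\det A^\star|>1$, then $g_{\rm st}<g^\star$.*

*(c) If all matrices $D_xT(x,a)$ are entrywise nonnegative with a common zero pattern, and $\operatorname{spr}(A^\star)>1$, then $g_{\rm st}<g^\star$.*

**Example 1 (Social interactions).** Consider a dynamic, multigroup version of the logit model of Brock and Durlauf (2001). Individuals choose $\pm1$, and the state lists the mean choices of $m$ groups. An action consists of a subsidy $u\in[-U,U]^m$ and an index $j$ in a finite menu of interaction matrices containing $A_0$. Let

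$$
T(x,(u,j))=\tanh(A_jx+u),\qquad r(x,(u,j))=-\|x\|-\|u\|-\mathbf 1\{j\ne0\},
$$

with $\tanh$ applied coordinatewise. Let $\bar c$ be the largest absolute row sum of any $A_j$. Take $U>\bar c$ so large that $\operatorname{sech}^2(U-\bar c)\max_j\|A_j\|\le\frac12$, and set $\mathcal X=[-\tanh(U+\bar c),\tanh(U+\bar c)]^m$.

To match $(u,j)$ from $y$, keep $j$ and clip $u+A_j(x-y)$ to $[-U,U]^m$. In an unclipped coordinate, the next states agree. In a clipped coordinate $i$, the two arguments of $\tanh$ have the same sign, have magnitude at least $U-\bar c$, and differ by at most $|(A_j(x-y))_i|$. The subsidy moves by at most $\|A_j\|\|x-y\|$. Hence Assumption 1 holds with $\alpha=\frac12$.

The full subsidy $u=(U,\dots,U)$ gives a $\frac12$-contraction, and $\mathcal X_\infty$ contains $[-\tanh U,\tanh U]^m$. Hence Assumption 3 holds. Let a sample consist of one independent choice from each group and a unit-variance Gaussian payoff with mean $-\|x\|$, from which action costs are deducted. Then Assumption 2 holds with $\omega(s)=O(s^2)$. The origin is a turnpike of order one.

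Suppose the menu is a single nonnegative matrix $A_0$. If $\operatorname{spr}(A_0)\le1$, every divergent sample budget gives sublinear regret. If $\operatorname{spr}(A_0)>1$, the best long-run regret per period at batch size $n$ is $\Theta(n^{-1/2})$.

**Example 2 (A rarely used action changes the answer).** Take $m=2$ and $A_0=\operatorname{diag}(\lambda_1,\lambda_2)$, where $\lambda_1>1$ and $\lambda_2>0$. With this matrix alone, no fixed batch suffices. Now add the matrix $A_1$ that exchanges the two coordinates. The optimal steady state and the dynamics near that state-action pair are unchanged.

With zero subsidy, play $j=0$ for $K$ periods and $j=1$ once. This schedule fixes the origin, has gain $-1/(K+1)$, and its Jacobian satisfies

$$
(A_1A_0^K)^2=(\lambda_1\lambda_2)^KI.
$$

By Proposition 4(a)–(b), finite batches now suffice if and only if $\lambda_1\lambda_2\le1$. The threshold moves from the spectral radius to the determinant.

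## 7. Conclusion

Recoverability makes mistakes reversible, but it does not determine whether the dynamic optimum can be maintained from finite samples. For smooth, nondegenerate dynamics and generic rewards, this is decided by the equality $g_{\rm st}=g^\star$. When it holds, occasional reward measurements are enough. When it fails, neither a correct model nor a larger fixed batch removes linear regret, although an additional, rarely used action can. Sharp learning rates in the first case, and the corresponding question for finitely smooth dynamics, are not settled here.

## Appendix A: Recovery and Learning Proofs

*Proof of Lemma 1.* For $\beta\in(0,1)$, the operator $V\mapsto\max_a\{r(\cdot,a)+\beta V(T(\cdot,a))\}$ preserves $L_{\rm lat}$-Lipschitz functions. To see this, match a maximizing action and use $L_r+\beta\alpha L_{\rm lat}\le L_{\rm lat}$, as in Proposition 1 of Chen and Hanasusanto (2026). Its fixed point $v_\beta$ is therefore $L_{\rm lat}$-Lipschitz, and $|(1-\beta)v_\beta|\le\|r\|_\infty$.

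Fix $x_0$. By the Arzelà–Ascoli theorem, along some sequence $\beta\uparrow1$ we have $v_\beta-v_\beta(x_0)\to v$ uniformly and $(1-\beta)v_\beta(x_0)\to g^\star$. Passing to the limit gives the equation in (a), and telescoping gives (1).

For (b), write $\xi=T_w(x)$ with $|w|=k$, and match the actions of $w$ one at a time from $y$.

For (c), let $\hat x_t$ be a nearest point of $\mathcal X$ to the mean of $\psi$ over $n$ state samples. Then $\mathbb E\|\hat x_t-x_t\|\le2B_\psi/\sqrt n$. Play an action that is greedy at $\hat x_t$. The function $G(x,a)=g^\star+v(x)-r(x,a)-v(T(x,a))$ is Lipschitz and vanishes at $(\hat x_t,a_t)$. The claim follows from $\mathrm{Reg}(H)\le2B_{\rm lat}+\sum_tG(x_t,a_t)$. □

*Proof of Theorem 1.* If there is no stable schedule, then $g_{\rm st}=-\infty$ and there is nothing to prove. Otherwise, assume $\delta\le1$ and put $\eta=\delta/8$. Fix a stable schedule $(x,w)$ of length $K$ and gain $g\ge g_{\rm st}-\eta$.

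**Entering the cycle.** Choose $\rho$ so small that $T_w$ maps $\mathbb B(x,\rho)$ into $\mathbb B(x,\rho/2)$ and $J_w\ge K(g-\eta/2)$ on $\mathbb B(x,\rho)$. By uniform continuity, some plan $w'$ of length $K$ over $\mathcal A_0$ maps $\mathbb B(x,\rho)$ into itself and earns at least $K(g-\eta)$ there.

By Lemma 1(b), every state can be moved to distance less than $\rho$ from $x$. By continuity, the plan can be taken over $\mathcal A_0$, and it works on a neighborhood of that state. By compactness, a finite set $\mathcal U$ of such plans serves all states.

Call a draw *lucky* if it equals $(u,w')$ for some $u\in\mathcal U$ that serves the current state. Given the past, each draw is lucky with probability at least $p=\min_{u\in\mathcal U}\mu(u,w')>0$. A lucky sequence earns at least $(g-\eta)t-C$ in every window of $t$ periods, where $C=\max_{u\in\mathcal U}|u|+2K$. Blocks have length at least $M$. Thus, for $M\ge C/\eta$, its mean reward in every block is at least $g-2\eta$.

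**Accuracy.** Given the history and the sequence in use at the start of a block, the trajectory in that block is deterministic. Its $M$ samples are independent and sub-Gaussian with variance proxy $\sigma^2+\frac14$, and $\hat g$ is unbiased for the block's mean reward. Hence all block estimates are accurate to within $\eta$, except with probability at most

$$
2M\exp\big(-M\eta^2/(2\sigma^2+\tfrac12)\big).
$$

On the accuracy event, a failure requires $\tau>-\eta$. There are therefore at most $(1+\eta)\sqrt M+1\le3\sqrt M$ failures.

**The aspiration level.** On the accuracy event, a lucky draw made at a level $\tau\le g-3\eta$ is never abandoned. At least $\lfloor\eta\sqrt M\rfloor$ of the levels $1-j/\sqrt M$, $j\ge0$, lie in $[g-4\eta,g-3\eta]$. For $\tau$ to fall below $g-4\eta$ on this event, a draw must be made at each of these levels and none can be lucky. This has probability at most $(1-p)^{\lfloor\eta\sqrt M\rfloor}$.

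Outside the two exceptional events, every block that does not fail has mean reward at least $g-5\eta$. Total reward is then at least $H(g-5\eta)-3H/\sqrt M-M^2$. Choose $M_0$ so that, for $M\ge M_0$, both $3/\sqrt M$ and the total exceptional probability are at most $\eta$. Expected reward is at least $H(g_{\rm st}-8\eta)-M^2$, and Lemma 1(a) completes the proof. □

## Appendix B: Lower Bound Proofs

*Proof of Lemma 2.* We build a schedule that first contracts a fixed ball, then steers it to $\xi$, plays $w$, and returns.

Fix a stable schedule $(x^\circ,w^\circ)$ with radius $\rho\le1$, and write $\mathbb B^\circ=\mathbb B(x^\circ,\rho)$. Fix $k_0\ge1$ with $\alpha^{k_0}\operatorname{diam}(\mathcal X)\le\rho/4$, and set

$$
\theta=\frac{\rho e^{-b}}{4H\ell^{k_0}}.
$$

Lemma 1(b) gives a plan $u_1$ of length $k_1=O(\log(1/\theta))$ and a plan $u_2$ of length $k_0$ such that

$$
\|T_{u_1}(x^\circ)-\xi\|\le\theta,\qquad\|T_{u_2}(T_w(\xi))-x^\circ\|\le\rho/4.
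$$

Let $k_2$ be the least integer with $2^{-k_2}\ell^{k_1}\le\theta$, and put $u=(w^\circ)^{k_2}u_1$. Then $|u|=O(b+\log H)$, with a constant depending only on the instance.

The map $T_{w^\circ}$ fixes $x^\circ$ and maps $\mathbb B^\circ$ into itself. Hence $T_u$ is $\theta$-Lipschitz on $\mathbb B^\circ$ and maps it into $\mathbb B(\xi,2\theta)\subset\mathbb B(\xi,e^{-b})$.

Let $\bar w=uwu_2$. On $\mathbb B^\circ$, the map $T_{\bar w}$ has Lipschitz constant at most $\theta e^b\ell^{k_0}\le\frac14$. Its image lies within $2\theta e^b\ell^{k_0}+\rho/4\le3\rho/4$ of $x^\circ$. It therefore has a fixed point $\bar x\in\mathbb B(x^\circ,3\rho/4)$, and $(\bar x,\bar w)$ is stable with radius $\rho/4$.

While this schedule plays $w$, its states are within $2\theta e^b\le1/H$ of the trajectory from $\xi$. Since $0\le r\le1$,

$$
J_w(\xi)-\ell\le J_{\bar w}(\bar x)\le|\bar w|g_{\rm st}\le Hg_{\rm st}+|u|+k_0.\qquad\square
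$$

The next proof uses the Remez inequality of Brudnyi and Ganzburg (1973): if $p$ is a nonzero real polynomial of degree at most $k$ in $m$ variables and $c>0$, then

$$
\operatorname{vol}\{s\in[0,1]^m:|p(s)|\le c\}\le4m\Big(\frac c{\sup_{[0,1]^m}|p|}\Big)^{1/k}.\tag{5}
$$

*Proof of Lemma 3.* We repeatedly subdivide $Q_0$ to keep derivatives under control, and discard cubes that leave the path. Inequality (5) shows that heavy subdivision is always accompanied by a loss of volume.

**Parameters.** Fix an integer $k\ge\max\{2,4\log\ell/\zeta\}$. In this proof, $C,C',C_1\ge1$ denote constants depending only on $m$ and $k$, and $C$ may change between occurrences. Let $C_1$ be the constant in (7) below. Fix an integer $K\ge\max\{1,4k\log C_1/\zeta\}$, and put $\Lambda=\ell^K$.

For plans $u$ of length $K$, the derivatives of $T_u$ up to order $k$ are uniformly bounded on $\mathcal X$, and $\|DT_u\|\le\Lambda$. We can therefore choose $\epsilon_0>0$ so that

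$$
\sqrt m\,\Lambda\epsilon_0\le\zeta,\qquad\epsilon_0^{j-1}\sup_{\mathcal X}\|D^jT_u\|\le\Lambda\quad(1\le j\le k,\ |u|=K).\tag{6}
$$

Let $I=\lfloor(H-1)/K\rfloor$. For $0\le i\le I$, let $F_i$ be the map given by the first $iK$ actions of $w$. Call a cube $Q\subset Q_0$ *controlled for $F_i$* if

$$
|Q|^j\sup_Q\|D^jF_i\|\le\epsilon_0\qquad(1\le j\le k).
$$

Subcubes inherit this property. We construct nested families $\mathcal P_i$ of cubes with disjoint interiors. Each cube of $\mathcal P_i$ will be controlled for $F_i$, and $\mathcal P_i$ will cover all initial states in $Q_0$ whose trajectories $\epsilon_0$-follow $z$. Let $\mathcal P_0$ be a fixed partition of $Q_0$ into cubes of side at most $\epsilon_0$.

**First subdivision.** Take $Q\in\mathcal P_i$ with $i<I$, and write $F_{i+1}=T_u\circ F_i$. The higher-order chain rule and (6) give

$$
|Q|^k\sup_Q\|D^kF_{i+1}\|\le C\sum_{j=1}^k\epsilon_0^j\sup_{\mathcal X}\|D^jT_u\|\le C\Lambda\epsilon_0.
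$$

Divide each side of $Q$ into $N_1=\lceil(C\Lambda)^{1/k}\rceil$ equal parts. For a resulting cube $Q'=y+|Q'|[0,1]^m$, define

$$
f(s)=\frac{F_{i+1}(y+|Q'|s)-z_{(i+1)K+1}}{\epsilon_0},\qquad s\in[0,1]^m.
$$

Then $\|D^kf\|\le1$. Let $p$ be the Taylor polynomial of $f$ at zero of degree $k-1$. Taylor's theorem gives $\|D^j(f-p)\|\le C$ on $[0,1]^m$ for $0\le j\le k$.

**Second subdivision.** Put $\Gamma=\max\{1,\sup_{[0,1]^m}\|p\|\}$. Norms on polynomials of bounded degree are equivalent, so $\|D^jf\|\le C'\Gamma$ for $1\le j\le k$. Divide each side of $Q'$ into $N_2=\lceil C'\Gamma\rceil$ equal parts. Each resulting cube $Q''$ is controlled for $F_{i+1}$, because

$$
|Q''|^j\sup_{Q''}\|D^jF_{i+1}\|\le\epsilon_0N_2^{-j}C'\Gamma\le\epsilon_0.
$$

Keep $Q''$ in $\mathcal P_{i+1}$ if, in the coordinates $s$, it contains a point with $\|f\|\le1$. This preserves the covering property.

On a kept cube, $\|f\|\le1+\sqrt m$ and hence $\|p\|\le C$. If $\Gamma>1$, some coordinate of $p$ has supremum norm at least $\Gamma/\sqrt m$. By (5), the kept cubes occupy at most a fraction $C\Gamma^{-1/k}$ of $Q'$. This bound is trivial if $\Gamma=1$.

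**Weighted volume.** Define $\Sigma_i=\sum_{Q\in\mathcal P_i}\operatorname{vol}(Q)|Q|^{-1/k}$. The kept subcubes of $Q'$ contribute at most

$$
C\Gamma^{-1/k}\operatorname{vol}(Q')(N_1N_2)^{1/k}|Q|^{-1/k}\le C_1\Lambda^{1/k^2}\operatorname{vol}(Q')|Q|^{-1/k}
$$

to $\Sigma_{i+1}$. Summing gives

$$
\Sigma_{i+1}\le C_1\Lambda^{1/k^2}\Sigma_i.\tag{7}
$$

The constant $C_1$ is independent of $K$ and $\epsilon_0$, so the choice of parameters is not circular. Since $I\le H/K$,

$$
\Sigma_I\le\Sigma_0\exp\Big(\frac{H\log C_1}K+\frac{H\log\ell}{k^2}\Big)\le\Sigma_0e^{\zeta H/(2k)}.
$$

Let the exceptional set be the union of the cubes of $\mathcal P_I$ with side less than $e^{-\zeta H}$. Its volume is at most $e^{-\zeta H/k}\Sigma_I\le\Sigma_0e^{-\zeta H/(2k)}$. As $\Sigma_0$ does not depend on $H$, $w$, or $z$, the volume bound holds with $h=\zeta/(3k)$ for all large $H$.

Every other cube $Q\in\mathcal P_I$ is controlled for $F_0,\dots,F_I$. Each prefix map is one of these maps followed by at most $K$ transitions. Its Lipschitz constant on $Q$ is thus at most $\Lambda\epsilon_0/|Q|\le\zeta/\operatorname{diam}(Q)$. □

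*Proof of Theorem 2.* We first treat fixed plans and then compare an adaptive algorithm with one whose samples are independent of the initial state.

**Fixed plans.** Apply Lemma 3 with $\zeta=\min\{\frac12,\Delta/(2C_0+2\ell)\}$. Suppose $\xi$ lies in a cube $Q\subset Q_0$ satisfying (2), with center $\xi_Q$. Then $\xi_Q\in\mathcal X_\infty$, and Lemma 2 applies at $\xi_Q$ with $b=\zeta H+1$. The trajectories from $\xi$ and $\xi_Q$ stay within $\zeta$ of each other. Therefore, for large $H$,

$$
J_w(\xi)\le\ell\zeta H+Hg_{\rm st}+C_0(\zeta H+1+\log H)<H(g_{\rm st}+\Delta).
$$

Call $(\xi,w)$ *successful* if its trajectory $\epsilon$-follows $z$ and earns at least $H(g_{\rm st}+\Delta)$. With $\nu$ the uniform distribution on $Q_0$, we have shown that

$$
\nu\{\xi:(\xi,w)\text{ is successful}\}\le e^{-hH}\qquad\text{for every plan }w\text{ of length }H.\tag{8}
$$

**Change of measure.** A transcript consists of the algorithm's internal randomness, queries, samples, and actions. Let $\mathbb P_\xi$ be its law when $x_1=\xi$. Let $\mathbb Q$ be its law when all samples in period $t$ are drawn as if the state were $z_t$. Let $E_\xi$ be the set of transcripts whose actions form a successful pair with $\xi$. Since $\mathbb Q$ does not depend on $\xi$, Fubini's theorem and (8) give

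$$
\int\mathbb Q(E_\xi)\,\nu(d\xi)\le e^{-hH}.
$$

Define a third law $\mathbb P'_\xi$ as follows. Compute $x_t$ from $\xi$ and the past actions. Draw samples from state $x_t$ if $\|x_t-z_t\|\le\epsilon$, and from state $z_t$ otherwise. The laws $\mathbb P_\xi$ and $\mathbb P'_\xi$ agree until the first period with $\|x_t-z_t\|>\epsilon$, so they give $E_\xi$ the same probability.

The likelihood ratio $L_\xi=d\mathbb P'_\xi/d\mathbb Q$ is a product of at most $S$ factors, one for each sample. Pad it with factors equal to one. Under $\mathbb Q$, each factor has conditional second moment at most $1+\omega(\epsilon)$. Hence $\mathbb E_{\mathbb Q}L_\xi^2\le e^{S\omega(\epsilon)}$. The Cauchy–Schwarz inequality under $\nu\otimes\mathbb Q$ yields

$$
\int\mathbb P_\xi(E_\xi)\,\nu(d\xi)=\int\mathbb E_{\mathbb Q}[L_\xi\mathbf 1_{E_\xi}]\,\nu(d\xi)\le e^{S\omega(\epsilon)/2}e^{-hH/2}.\qquad\square
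$$

## Appendix C: Generic Rewards

*Proof of Proposition 1.* For $\epsilon,h>0$, let $\mathcal O_{\epsilon,h}$ be the set of rewards for which $\limsup_HH^{-1}\log N_H(\epsilon,\delta)<h$ for some $\delta>0$. The zero-entropy rewards are the intersection of these sets over rational $\epsilon,h>0$. By Baire's theorem, it suffices to show that each is open and dense.

**Openness.** If $\|r'-r\|_\infty\le\delta/3$, the optimal gains differ by at most $\delta/3$. A trajectory whose mean reward is at most $\delta/3$ below the optimal gain under $r'$ is then at most $\delta$ below it under $r$. Thus $\mathcal O_{\epsilon,h}$ is open.

**A well-separated near-cycle.** Fix $r\in\mathfrak R$ and $\eta\in(0,1]$. Let $s_K$ be the minimum of $\|x_{k+1}-x_1\|$ over greedy trajectories with $1\le k\le K$ actions, and put $s_0=\infty$. The minimum exists by compactness. An infinite greedy trajectory contains arbitrarily close pairs of states, so $s_K\downarrow0$.

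Call $K$ a *record* if $s_K<s_{K-1}$. For a record, there is a greedy trajectory $p_1,\dots,p_{K+1}$ with $\|p_{K+1}-p_1\|=s_K$. Every other pair of its states is at distance at least $s_{K-1}$, because subtrajectories are greedy. Either some record has $s_K=0$, or there are infinitely many records.

**The perturbation.** For a record $K$, define

$$
\varphi(x,a)=\min_{1\le i\le K}\max\{\|x-p_i\|,\ \|T(x,a)-p_{i+1}\|\},\qquad r'=r-\eta\varphi.
$$

We have $[\varphi]\le1$, and the norm of $\varphi$ in $\mathfrak R$ is bounded independently of $K$. Since $\eta$ is arbitrary, it suffices to find a record for which $r'\in\mathcal O_{\epsilon,h}$.

Let $g'$ be the optimal gain for $r'$. For both rewards, the function $v$ in Lemma 1 is $L$-Lipschitz, where $L=([r]+1)/(1-\alpha)$. The two rewards agree along the chosen greedy trajectory. Applying (1) to each gives

$$
Kg^\star-Ls_K\le Kg'+Ls_K.
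$$

Consequently, every trajectory with $r'$-reward at least $H(g'-\delta)$ satisfies

$$
\eta\sum_{t=1}^H\varphi(x_t,a_t)\le H\Big(\frac{2Ls_K}K+\delta\Big)+L\operatorname{diam}(\mathcal X).\tag{9}
$$

**Counting paths.** Put $\rho=\min\{\epsilon,s_{K-1}\}/3$, and call period $t$ *good* if $\varphi(x_t,a_t)\le\rho$. Suppose two consecutive periods are good, with minimizing indices $i$ and $j$. Then $\|p_{i+1}-p_j\|\le2\rho<s_{K-1}$, which forces $j\equiv i+1\pmod K$. A run of good periods is therefore determined to within $\epsilon$ by its first index.

Divide the horizon into pieces, each a maximal run of good periods or a single period that is not good. There are at most twice as many pieces as periods that are not good, plus one. By (9), for large $H$ there are at most $\beta H$ pieces, where

$$
\beta=\frac{4Ls_K}{\eta\rho K}+\frac{3\delta}{\eta\rho}.
$$

Describe each piece by its starting time and either its first index or a point of a fixed $\epsilon$-net of $\mathcal X$, of size $n_\epsilon$. If $\beta\le\frac12$, counting these descriptions gives, for the reward $r'$,

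$$
\limsup_H\frac1H\log N_H(\epsilon,\delta)\le\beta\log\frac{e(K+n_\epsilon)}\beta.\tag{10}
$$

If some record has $s_K=0$, fix it and let $\delta\downarrow0$. The right side of (10) tends to zero. Otherwise, take large records, for which $s_K\le s_{K-1}=3\rho$, and set $\delta=\eta\rho/(3K)$. Then $\beta\le(12L/\eta+1)/K$, and the right side is $O(\log K/K)$. In both cases it can be made less than $h$. □

## Appendix D: Proofs of the Tests

*Proof of Proposition 2.* Write $T_w(x)=A_wx+c_w$, and let $x_0$ be an interior point of $\mathcal X$. Every $T_w$ maps a fixed Euclidean ball around $x_0$ into $\mathcal X$, so the matrices $A_w$ are uniformly bounded. The closure $\mathcal G$ of $\{A_w:|w|\ge1\}$ is compact and closed under multiplication.

Fix $p\in\mathbb R^m$. By matching actions, the function $\phi_k(x)=\max_{|w|=k}p^\top T_w(x)$ is $\alpha^k\|p\|$-Lipschitz. If $w$ attains the maximum at $x_0$, then for all $y\in\mathcal X$,

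$$
p^\top A_w(y-x_0)\le\phi_k(y)-\phi_k(x_0)\le\alpha^k\|p\|\|y-x_0\|.
$$

Thus $\|p^\top A_w\|\le\alpha^k\|p\|$. Letting $k\to\infty$ gives $A\in\mathcal G$ with $p^\top A=0$.

Take $A'\in\mathcal G$ of least rank. If $A'\ne0$, let $p^\top$ be a nonzero row of $A'$ and choose $A$ as above. Then $A'A$ has smaller rank, a contradiction. Hence $0\in\mathcal G$, and some $T_w$ is a $\frac12$-contraction of $\mathcal X$. Its fixed point $\xi$ gives a stable schedule.

Lemma 2 now applies at $\xi$ to every plan, with a constant $b$. An optimal plan of length $H$ gives $Hg^\star-B_{\rm lat}\le Hg_{\rm st}+O(\log H)$. Divide by $H$ and let $H\to\infty$. □

*Proof of Proposition 3.* Fix $\epsilon,h'>0$. Summing (4) shows that, for large $H$, every trajectory with reward at least $H(g^\star-\delta)$ has

$$
\sum_t\|x_t-x^\star\|^\gamma\le2\delta H/\kappa.
$$

Put $s=\epsilon/(2\sqrt m)$, and round the coordinates of $(x_t-x^\star)/s$ toward zero to obtain $k_t\in\mathbb Z^m$. Trajectories with the same array $(k_t)$ stay within $\epsilon$ of each other. Since $|j|\le|j|^\gamma$ for integers $j$, we have $\sum_t\|k_t\|_1\le\beta H$, where $\beta=2m\delta/(\kappa s^\gamma)$.

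For every $\lambda>0$, the number of such arrays is at most

$$
e^{\lambda\beta H}\Big(\sum_{j\in\mathbb Z}e^{-\lambda|j|}\Big)^{mH}.
$$

Choosing $\lambda$ large and then $\beta$ small makes this at most $e^{h'H}$. Hence there is $c'>0$, independent of $\epsilon$, such that $N_H(\epsilon,c'\epsilon^\gamma)\le e^{h'H}$ for all large $H$. This proves zero entropy.

For the lower bound, take $h'=h/8$ in the proof of Theorem 3. If $\omega(s)=O(s^2)$, then (3) holds with $\epsilon=c''/\sqrt n$ and $\delta=\min\{\Delta,c'\epsilon^\gamma\}$, for a small constant $c''$ independent of $n$. Thus $\delta_n$ is at least a constant multiple of $n^{-\gamma/2}$. The upper bound is Lemma 1(c). □

*Proof of Proposition 4.* For (a), fix $\zeta>0$ and choose a norm in which $DT_w(x)$ has operator norm less than $e^\zeta$. In that norm, $T_w$ is $e^\zeta$-Lipschitz on a ball of some radius $\rho$ around its fixed point $x$. Its first $j$ iterates are then $e^{j\zeta}$-Lipschitz on the ball of radius $\rho e^{-j\zeta}$. By equivalence of norms, Lemma 2 applies to $w^j$ with $b=j\zeta+O(1)$. Dividing by $j$ and letting $j\to\infty$ gives $J_w(x)\le|w|g_{\rm st}+C_0\zeta$. Now let $\zeta\downarrow0$.

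For (b) and (c), Assumption 3(a) implies that every stable schedule has $\|DT_w(x)\|\le\frac12$. In each case, we find a continuous function $\varphi$ that is positive at $(x^\star,a^\star)$ and has a negative sum along every stable schedule.

For (b), take $\varphi=\log|\det D_xT|$. For (c), let $y\ge0$ be a nonzero Perron eigenvector of $A^\star$, and take

$$
\varphi(x,a)=\log\min_{i:\,y_i>0}\frac{(D_xT(x,a)y)_i}{y_i}.
$$

The common zero pattern makes these ratios positive, so $\varphi$ is continuous. Its value at the turnpike is $\log\operatorname{spr}(A^\star)>0$. Nonnegativity gives the entrywise inequality $DT_w(x)y\ge\exp(\sum_t\varphi(x_t,a_t))\,y$, so the sum is negative along every stable schedule.

If $g_{\rm st}=g^\star$, take stable schedules whose gains tend to $g^\star$. Summing (4) around them shows that their averages of $\|(x_t,a_t)-(x^\star,a^\star)\|^\gamma$ tend to zero. Their averages of $\varphi$ then tend to $\varphi(x^\star,a^\star)>0$, a contradiction. □
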